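# Horizon-Free Offline Evaluation of Runtime Monitors in Dithered, Mixing Control Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perception network steers the robot that collects its inputs, so a safety certificate for one network need not hold for the next. We ask whether closed-loop failure probabilities can be computed from logs recorded with no network in the loop. We consider fallback-safe controllers whose state estimate receives Laplace dither, both in logging and in deployment. The logs contain ground truth and share the deployment's environment distribution. Suppose that, given the environment, the logging loop is Markov and mixes in a uniform likelihood-ratio sense. We prove that $\mathrm{poly}(1/\varepsilon)$ logs then determine, to within $\varepsilon$, the probability that a perception fault precedes the runtime monitor's first alarm. The number of logs is independent of the episode length $T$, and no dynamics model or smoothness of the network is needed. The dither costs a control margin logarithmic in $T$. Every positive dither scale works, but the degree of the polynomial must grow as the scale shrinks. For finite-memory loops with enough dither, we give a bounded unbiased estimator. Under geometric total-variation mixing alone, a dither scale of order $\log T$ is sufficient for horizon-free evaluation and, in the worst case, necessary.

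## I. INTRODUCTION

Robots that depend on learned perception need a plan for the moment it fails. In the architecture of Sinha, Schmerling, and Pavone [1], a robust controller tolerates bounded perception errors and keeps a perception-free fallback available. A runtime monitor decides when to trigger that fallback. Safety then reduces to one question: does the first intolerable error arrive before the first alarm?

In [1], this question is answered using supervised rollouts of the very network to be deployed. Any change to the loop enters the guarantee as an uncontrolled total variation term. Networks are retrained often, so it would be much better to record data once and replay each new network on it.

Two obstacles stand in the way. First, even tolerable errors change the viewpoint, and a network that works at the logged viewpoints may fail at nearby ones. Second, the event of interest concerns the whole episode. Correcting for the viewpoints by importance sampling multiplies $T$ likelihood ratios, and the variance can grow exponentially in $T$. Fitting a model is no general remedy, because each episode has its own hidden environment, which is seen only once.

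We show that the dependence on $T$ can be removed entirely for dithered loops that mix. The fallback architecture makes this possible. Only bounded errors act on the robot before the outcome is decided, so dither keeps each step's likelihood ratio bounded for every network at once. We then replace the product of ratios by a truncated Taylor series, whose coefficients we bound uniformly in $T$.

**Related Work:** Conformal warning systems [2], [1] calibrate on data distributed like the deployment data. Dixit et al. [3] handle closed-loop shift by taking the worst case over all states of each static calibration environment, which requires observations from all those states. Iterative recalibration [4], [5] assumes Lipschitz sensitivity and collects new data after each update. Conformal policy control [6] reweights data by policy likelihood ratios. These methods control risk. Our main result estimates the closed-loop probability itself, from one trajectory per environment.

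In off-policy evaluation, marginalized ratios avoid exponential variance when a Markov state is observed and its density ratios can be learned [7]. The closest result to ours is by Hu and Wager [8], who allow hidden states and heterogeneous units and obtain polynomial rates for *average rewards* under total-variation mixing. A first-passage probability is instead the value of an absorbed chain, which does not mix. We show that total-variation mixing cannot give a horizon-free bound for it at a fixed dither scale. We know of no earlier horizon-free bound for first-passage probabilities with unrestricted hidden states and environments.

Several ingredients come from elsewhere. Complex analysis gives polynomial, and even dimension-free, rates for lossy population recovery [9], [10], which resembles our problem with independent frames. Those works inspired our upper bound and first lower bound. Taylor extrapolation along a complex neighborhood of a segment is used in [11]. Our recursions draw on doubly robust estimation [12], eligibility traces [13], and baselines that use future information [14]. The dither is the norm mechanism of [15], and noise injection is familiar from imitation learning [16]. The last-exit decomposition is classical [17].

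**Contributions:**

1. Under ratio mixing, we estimate closed-loop first-passage probabilities from $\mathrm{poly}(1/\varepsilon)$ perception-free logs, uniformly in $T$ (Theorem 1).
2. We give an explicit estimator with rate $\varepsilon^{-2}$ when the dither scale is proportional to the loop's memory. Under geometric total-variation mixing, scale $O(\log(T/\varepsilon))$ suffices (Theorem 2).
3. Under ratio mixing, we calibrate a conservative monitor to risk $\delta$ from $O(1/\delta)$ such logs (Theorem 3).
4. We verify the mixing conditions for classes of linear tube controllers (Proposition 1). We also show that the growth of the exponent in Theorem 1 and the logarithmic scale in Theorem 2 are unavoidable (Theorem 4).

We formulate the problem in §II, describe the controller in §III, and state the guarantees in §IV. Examples and lower bounds follow in §V. The proofs are in the appendices.

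## II. PROBLEM FORMULATION

An episode has times $t=0,\dots,T$. The robot has state $x_t\in\mathbb R^n$, input $u_t$, disturbance $w_t$, and image $z_t$, and it evolves as $x_{t+1}=f(x_t,u_t,w_t)$. A hidden environment $\rho$ is drawn independently for each episode, from the same unknown distribution in logging and in deployment. It may specify, for example, the scene and an arbitrary weather history.

A *stack* consists of a perception network and a monitor. From the images it produces an estimate $\hat x_t$ and an anomaly score $a_t$, and it raises an alarm when $a_t$ reaches a threshold. These maps need only be measurable.

**Definition 1 (Fault and Miss).** Let the tolerated error set be the unit ball of a norm $\|\cdot\|$, and let $e_t=x_t-\hat x_t$. A *fault* occurs when $\|e_t\|>1$. A *miss* occurs when a faulty estimate is used for control.

The controller receives a *state report* $s_t$ at each step until it is told to fall back.

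**Assumption 1 (Fallback Safety).** For a margin $b>0$, the state and input constraints hold throughout any episode in which every report sent before the fallback satisfies $\|s_t-x_t\|\le 1+b$.

This is the property that [1, Thm. 1] establishes for an MPC designed for that error ball, given initial feasibility and a fallback available from time 0.

Our goal is to estimate the miss probability of a stack from logs in which that stack played no part.

## III. DITHERED FALLBACK-SAFE CONTROL

### A. Deployment and Logging

Fix a dither scale $\sigma>0$ and a tolerance $\gamma\in(0,1)$. Let $\xi_t$ be i.i.d. with density proportional to $e^{-\|\xi\|/\sigma}$, and set

$$\kappa=e^{1/\sigma},\qquad b=2\sigma\Big(n\ln2+\ln\frac{T+1}{\gamma}\Big).\tag{1}$$

For an *offset* $\eta$, define its guarded version by $\tilde\eta=\eta$ if $\|\eta\|\le1+b$. Otherwise, $\tilde\eta$ is a fresh dither draw conditioned to have norm at most $1+b$.

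**Algorithm 1 (Dithered Control).**

- *Deployment.* If there is an alarm or $\|\xi_t\|>b$, fall back permanently. Otherwise send $s_t=\hat x_t+\xi_t$.
- *Logging.* Set $\eta_t=\xi_t$, send $s_t=x_t+\tilde\eta_t$, and record $(x_t,z_t,\eta_t)$.

For the analysis, we associate with each stack a *model loop* that never falls back. It sends $x_t+\tilde\eta_t$, where $\eta_t=\xi_t-e_t$ if there is no fault and $\eta_t=\xi_t$ otherwise.

Call time $t$ a *stop* if there is a fault or an alarm, or if $t=T$. Let $\tau$ be the first stop. Let $\phi_t=1$ if there is a fault without an alarm at time $t$, and $\phi_t=0$ otherwise. Our target is

$$R=\mathbb E_{\rm model}[\phi_\tau].$$

**Lemma 1 (Reduction).** *Under Assumption 1, logging never violates a constraint. In deployment,*

$$\Pr(\text{constraint violation})\le\Pr(\text{miss})\le R\le\Pr(\text{miss})+\gamma .$$

*Proof.* See Appendix A. ∎

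### B. Likelihood Ratios and Mixing

**Assumption 2 (Markov Loop).** Given $\rho$, the loop has a possibly hidden state $X_t$ that determines $x_t$ and the outputs of the stack. The law of $X_0$ depends only on $\rho$. The law of $X_{t+1}$ given the past depends only on $(t,\rho,X_t,\eta_t)$. The offset $\eta_t$ is determined by $(\rho,X_t,X_{t+1})$.

Given $\rho$, let $P_t$ and $Q_t$ be the kernels from $X_{t-1}$ to $X_t$ in the logging loop and the model loop. Then $Q_t=(1+d_t)P_t$, where $d_{t+1}=0$ if there is a fault at time $t$, and otherwise

$$1+d_{t+1}=\exp\frac{\|\eta_t\|-\|\eta_t+e_t\|}{\sigma}\in[1/\kappa,\kappa].\tag{2}$$

Replaying a stack on a log reveals the stops, the outcomes $\phi_t$, and the numbers $d_t$. Our estimators use nothing else. Write $P_{t,s}=P_{t+1}\cdots P_s$, with $P_{t,t}$ the identity, and likewise for other Markov kernels.

**Definition 2 (Mixing).** The loop is *$(m,\Gamma)$-ratio mixing* if

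$$P_{t,t+m}(X,\cdot)\le\Gamma\,P_{t,t+m}(X',\cdot)$$

for all $\rho$, all $t\le T-m$, and all states $X,X'$. Its *total-variation coefficient* is

$$\mathrm{mix}(k)=\sup_{\rho,t,X,X'}\mathrm{TV}\big(P_{t,t+k}(X,\cdot),P_{t,t+k}(X',\cdot)\big).$$

Both notions are conditional on $\rho$. They say that the robot forgets its own past offsets. The environment need not be stationary or mixing.

**Remark 1.** The *unguarded* loops use $\tilde\eta=\eta$ throughout. The deployment bounds of Lemma 1 also hold for the unguarded $R$, and $N$ actual logs can be coupled to equal $N$ unguarded logs except with probability $N\gamma$. It therefore suffices to check mixing for the unguarded loop, at the cost of adding $N\gamma$ to the failure probabilities below.

## IV. EVALUATING AND CALIBRATING MONITORS FROM LOGS

For complex parameters $\theta,\lambda$, set $V_{T+1}=G_{T+1}=0$ and run backward through a replayed log:

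$$V_t=\begin{cases}\phi_t&\text{if $t$ is a stop},\\ V_{t+1}+\theta\,d_{t+1}G_{t+1}&\text{otherwise},\end{cases}\qquad G_t=V_t-V_{t+1}+\lambda G_{t+1}.\tag{3}$$

At $(\theta,\lambda)=(0,0)$, $V_0$ is the outcome of naive replay, which is bounded but biased. At $(1,1)$ it is the importance sampling estimate, which is unbiased but can be exponentially large. We extrapolate toward $(1,1)$.

**Algorithm 2 (Extrapolated Replay).** Take the power series $\theta(y),\lambda(y)$, the point $y_*$, and the order $J=O(\log(2/\varepsilon))$ specified in Appendix B. They depend only on $(\sigma,m,\Gamma,\varepsilon)$.

1. For each log, run (3) on power series modulo $y^J$, obtaining $V_0=\sum_{j<J}Y_jy^j$.
2. Return the average $\hat R$, over the logs, of $Y=\sum_{j<J}Y_jy_*^j$.

**Theorem 1 (Horizon-Free Evaluation).** *For every $\sigma>0$, $m$, and $\Gamma$ there are finite constants $C,p$, depending on nothing else, with the following property. Take any $T$, any environment distribution, and any $M$ stacks chosen independently of the logs, each satisfying Assumption 2 with $(m,\Gamma)$-ratio mixing. If $\varepsilon,\beta\in(0,1)$ and the number of logs satisfies*

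$$N\ge C\,\varepsilon^{-2-p}\ln(2M/\beta),$$

*then with probability at least $1-\beta$, Algorithm 2 gives $|\hat R-R|\le\varepsilon$ for all $M$ stacks. For fixed $m$ and $\Gamma$, one can take $p=O(1/\sigma)$ as $\sigma\to\infty$.*

*Proof.* See Appendix B. ∎

The key step is Lemma 4. Under ratio mixing, perturbing one transition affects the outcome only in proportion to the chance of a stop soon afterward. Because only the first stop counts, these chances have a bounded sum over the whole episode.

The algorithm uses $O(TJ^2)$ arithmetic operations per log and stack. With more dither, a simpler recursion attains the rate $\varepsilon^{-2}$. Fix a lag $k\ge1$, set $V_t=1/2$ for $t>T$, and let

$$V_t=\begin{cases}\phi_t&\text{if $t$ is a stop},\\ V_{t+1}+d_{t+1}\,(V_{t+1}-V_{t+1+k})&\text{otherwise}.\end{cases}\tag{4}$$

Here a later part of the same log serves as the baseline, so no value function has to be learned.

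**Theorem 2 (Bounded Estimator).** *Suppose Assumption 2 holds and $\sigma\ge5k$. Then (4) gives $V_0\in[-\frac12,\frac32]$ on every log, and*

$$|\mathbb E V_0-R|\le \frac{T\,\mathrm{mix}(k)}{4k}.$$

*Consequently, with probability at least $1-\beta$, averaging over $N\ge2\varepsilon^{-2}\ln(2M/\beta)$ logs estimates $R$ to within $\varepsilon$ plus this bias, for each of $M$ stacks chosen independently of the logs.*

*Proof.* See Appendix C. ∎

If $\mathrm{mix}(k)=0$, the estimator is exactly unbiased for every $T$. Its sample size is then four times the Hoeffding sample size for direct closed-loop testing, and the same logs serve all stacks. If $\mathrm{mix}(k)$ decays geometrically, some $k=O(\log(T/\varepsilon))$ makes the bias at most $\varepsilon$.

Both theorems hold for any outcome $\phi_t\in[0,1]$ that is determined by $(\rho,X_t)$ and computable in replay. They therefore also cover the probability of a false alarm or of completing the episode. Combining Theorem 1 with Lemma 1 gives the certificate.

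**Corollary 1 (End-to-End Guarantee).** *Under Assumption 1 and the hypotheses of Theorem 1, with probability at least $1-\beta$ over the logs, all $M$ stacks satisfy*

$$\Pr(\text{constraint violation})\le\hat R+\varepsilon,\qquad|\Pr(\text{miss})-\hat R|\le\varepsilon+\gamma .$$

For very small risks, a one-sided certificate is cheaper. Fix a network and an anomaly score independently of the logs. Let $\alpha_i$ be the smallest score among all faulty frames of log $i$, with $\alpha_i=\infty$ if there are none.

**Theorem 3 (Conformal Calibration).** *Suppose Assumptions 1 and 2 hold with $(m,\Gamma)$-ratio mixing. Set the alarm threshold to the $j$-th smallest of $\alpha_1,\dots,\alpha_N$. Then, jointly over the logs and a deployment,*

$$\Pr(\text{constraint violation})\le\Gamma\kappa^m\frac{j}{N+1}.$$

*Proof.* See Appendix D. ∎

This monitor is conservative because it counts every faulty frame, including frames that follow an alarm. Theorems 1 and 2 have no such loss.

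## V. EXAMPLES AND LOWER BOUNDS

**Linear Tube Controllers:** Consider the plant and tracking law

$$x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+w_t,\qquad u_t=\bar u_t+\mathbf K(s_t-\bar x_t),$$

where $\bar x_{t+1}=\mathbf A\bar x_t+\mathbf B\bar u_t$ is a plan fixed at the start of the episode. Assumption 1 holds when the resulting tube satisfies the constraints and each of its cross-sections admits a safe fallback.

Let $x_0$ and the plan be determined by $\rho$. Let $z_t$ be an arbitrary function of $(t,x_t,\rho)$, with any sensor noise included in $\rho$, and let the stacks read the last $h$ images. Suppose that

$$w_t=w^0_t(\rho)+\mathbf B\mathbf K\,v_t(x_t,\rho),\qquad\|v_t\|\le\bar v,$$

where $w^0$ and $v$ are unknown and $v$ may be discontinuous. Write $\mathbf F=\mathbf A+\mathbf B\mathbf K$.

**Proposition 1.** *In each of the following cases, Assumption 2 holds with the stated mixing.*

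*(a) If $\mathbf F^\nu=0$ and $\bar v=0$, the loop is $(m,1)$-ratio mixing and $\mathrm{mix}(m)=0$, where $m=\nu+h-1$.*

*(b) If $\mathbf F^\nu=0$, the unguarded loop is $(m,e^{2m\bar v/\sigma})$-ratio mixing for the same $m$.*

*(c) If $\mathbf F$ is Schur stable, $(\mathbf F,\mathbf{BK})$ is controllable, and $\bar v=0$, then*

$$\mathrm{mix}(j+n+h)\le C'\Big(n+\frac{1+b}{\sigma}\Big)q_0^{\,j}$$

*for all $j\ge0$, where $C'$ and $q_0<1$ depend only on the matrices and the norm.*

*Proof.* See Appendix E. ∎

Every controllable linear plant has a gain with $\mathbf F^\nu=0$ for some $\nu\le n$.

**Lower Bounds:** The next result applies to every estimator, including those that know the stack and read the full logs. Both parts use the unguarded scalar loop $x_{t+1}=x_t+u_t$ with $u_t=-s_t$.

**Theorem 4 (Limits of Replay).**

*(a) Suppose that $N\ge1$ logs suffice to estimate $R$ to within $\varepsilon$ with probability $2/3$, for every $T$ and every $(1,1)$-ratio mixing instance. Then*

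$$N\ge\tfrac1{14}\big(3(\kappa+1)\varepsilon\big)^{-\kappa/3}.$$

*(b) Let $T\ge4$ and $L=\lfloor\frac12\log_2T\rfloor$. Suppose that $N$ logs suffice to estimate $R$ to within $0.3$ with probability $2/3$, for every instance with $\mathrm{mix}(k)\le2^{-k}$ for all $k$. Then $N\ge e^{L/\sigma}/3$.*

*Proof.* See Appendix F. ∎

By (a), the exponent in Theorem 1 must diverge as $\sigma\to0$. By (b) and Theorem 2, order $\log T$ is the exact worst-case dither scale for horizon-free evaluation, at fixed accuracy, under geometric total-variation mixing.

## VI. CONCLUSION

For dithered fallback-safe loops that satisfy ratio mixing, perception-free logs determine a stack's closed-loop miss probability, using a number of episodes that is independent of their length.

The result has limits. It requires dither in deployment and the margin (1), and it does not cover a change in the environment distribution. We verified mixing for tracking of a fixed plan with finite-context networks. Replanning MPC and recurrent networks would need their own verification. For weak dither, the exponent from our proof is far larger than our lower bound, so Theorems 2 and 3 are the more practical tools. Finding the optimal exponent, and deciding whether the logarithmic margin is necessary, are open problems.

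## APPENDIX A: PROOF OF LEMMA 1

Logging sends only reports within distance $1+b$ of the state, so it is safe. The same is true of a deployment without a miss.

Run the deployed loop and the model loop with the same environment, dither, and noise. Until a fallback or a fault, $\|\xi_t-e_t\|\le1+b$, so the loops agree, with or without the guard. A miss therefore implies $\phi_\tau=1$. Conversely, $\phi_\tau=1$ implies a miss unless some $\|\xi_t\|$ exceeds $b$.

The variable $\|\xi_t\|/\sigma$ has the Gamma$(n,1)$ law, so $\mathbb E e^{\|\xi_t\|/(2\sigma)}=2^n$. By Markov's inequality and a union bound, the exceptional event has probability at most $(T+1)2^ne^{-b/(2\sigma)}=\gamma$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Condition on $\rho$. All bounds below are uniform in $\rho$. Write $R(\rho)=\mathbb E_{\rm model}[\phi_\tau\mid\rho]$. Let $A_t$ be the set of stop states at time $t$, so that $A_T$ is the whole space. Put $c=\kappa-1$, so that $|d_t|\le c$. For a complex measure or kernel, $|\cdot|$ denotes its variation.

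We first show that $V_0$ is bounded on every log when the parameters are small. We then show that $\mathbb EV_0$ is bounded on a region reaching $(1,1)$, and extrapolate.

**Lemma 2 (Pathwise Bound).** *Let $0<c_0\le1/6$. If $c|\theta|\le c_0$ and $|\lambda|\le1-3c_0$, then (3) gives $|V_0|\le1/(2c_0)$.*

*Proof.* Let $W_t=|V_t|+|G_t|/2$. If $t$ is not a stop, then $G_t=(\theta d_{t+1}+\lambda)G_{t+1}$, so

$$W_t\le|V_{t+1}|+c_0|G_{t+1}|+\tfrac12(1-2c_0)|G_{t+1}|=W_{t+1}.$$

If $t$ is a stop, then

$$W_t\le1+\tfrac12\big(1+|V_{t+1}|+(1-3c_0)|G_{t+1}|\big)\le\tfrac32+(1-3c_0)W_{t+1}.$$

Both cases preserve $W_t\le1/(2c_0)$, and $W_{T+1}=0$. ∎

Define

$$\bar\kappa=\max(\kappa,2),\qquad\bar\Gamma=2\Gamma\bar\kappa^{2m},\qquad q=(1-1/\bar\Gamma)^{1/(2m)}.$$

Call a sequence of Markov kernels $K_t$ *admissible* if $P_t/\bar\kappa\le K_t\le\bar\kappa P_t$.

**Lemma 3 (Relative Contraction).** *Let $K$ be admissible and $t\le s$.*

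*(i) $P_{t,s}\le\bar\Gamma K_{t,s}$.*

*(ii) If a complex measure $\nu$ has total mass zero and $|\nu|\le\pi$ for a probability measure $\pi$, then*

$$|\nu K_{t,s}|\le4\bar\Gamma q^{2(s-t)}\,\pi K_{t,s}.$$

*Proof.* If $s-t<m$, then (i) follows from admissibility. Part (ii) follows from $|\nu K_{t,s}|\le\pi K_{t,s}$ and $q^{2m}\ge1/2$.

Now let $s-t\ge m$. Ratio mixing and admissibility give, for all $i,X,X'$,

$$P_{i,i+m}(X,\cdot)\le\bar\Gamma K_{i,i+m}(X',\cdot),\qquad K_{i,i+m}(X,\cdot)\le\bar\Gamma K_{i,i+m}(X',\cdot).\tag{5}$$

Applying the first inequality to the last $m$ steps and averaging over $X$ and $X'$ proves (i).

By the second inequality, all rows of $K_{i,i+m}$ share a common component of mass $1/\bar\Gamma$. Each block of $m$ steps therefore multiplies the variation norm of a zero-mass measure by at most $1-1/\bar\Gamma$. There are at least $(s-t)/m-2$ full blocks between $t$ and $s-m$, so $\nu K_{t,s-m}$ has variation norm at most $4q^{2(s-t)}$. Finally, (5) gives $K_{s-m,s}(X,\cdot)\le\bar\Gamma\,\pi K_{t,s}$ for every $X$. This proves (ii). ∎

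Set $\zeta=\big(32\bar\Gamma\sum_{i\ge1}i^2q^i\big)^{-1}$.

**Lemma 4 (Stability of First-Passage Values).** *Let $K$ be admissible. For $t<s\le T$, let $\Delta_{t,s}$ be complex kernels whose rows have total mass zero and which satisfy $|\Delta_{t,s}|\le\zeta q^{s-t}K_{t,s}$. Suppose that $U_t=\phi_t$ on $A_t$ and*

$$U_t=K_{t+1}U_{t+1}+\sum_{s>t}\Delta_{t,s}U_s\quad\text{outside }A_t.\tag{6}$$

*Then $|U_t|\le2$ everywhere, for all $t$.*

*Proof.* On the whole state space, define

$$\mu_t=\sum_{s>t}\Delta_{t,s}U_s,\qquad r_t=U_t-K_{t+1}U_{t+1}-\mu_t,$$

where terms with time index above $T$ are zero. Then $r_t$ vanishes outside $A_t$. Let $H=\sup_{t,X}|r_t(X)|$, which is finite because $T$ is finite.

*Step 1: the perturbation is controlled by nearby stops.* Iterating the definition of $r_j$ gives $U_j=\sum_{s\ge j}K_{j,s}(r_s+\mu_s)$. Hence

$$\mu_t=\sum_{t<j\le s}\Delta_{t,j}K_{j,s}(r_s+\mu_s).$$

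Apply Lemma 3(ii) with $\nu=\Delta_{t,j}(X,\cdot)/(\zeta q^{j-t})$ and $\pi=K_{t,j}(X,\cdot)$. It gives $|\Delta_{t,j}K_{j,s}|\le4\bar\Gamma\zeta q^{s-t}K_{t,s}$. There are $s-t$ choices of $j$. With $g_i=4\bar\Gamma\zeta\,i\,q^i$, we obtain

$$|\mu_t|\le\sum_{i\ge1}g_i\,K_{t,t+i}\big(|r_{t+i}|+|\mu_{t+i}|\big).$$

Let $\bar g=g+g*g+g*g*g+\cdots$, where $*$ is convolution. Backward induction, using $\bar g=g+g*\bar g$, yields

$$|\mu_t|\le\sum_{i\ge1}\bar g_i\,K_{t,t+i}|r_{t+i}|\le H\sum_{i\ge1}\bar g_i\,K_{t,t+i}\mathbf 1_{A_{t+i}}.\tag{7}$$

By the choice of $\zeta$, $\sum_ig_i\le\sum_iig_i=1/8$. Therefore

$$\sum_i\bar g_i\le\sum_ii\,\bar g_i=\frac{\sum_iig_i}{(1-\sum_ig_i)^2}\le\frac14 .$$

*Step 2: only the first stop counts.* Run the chain $K$ from state $X$ at time $t$ until time $T$, and let $\tau$ be its first stop at or after $t$. By (6),

$$U_t(X)=\mathbb E_K\Big[\phi_\tau+\sum_{s=t}^{\tau-1}\mu_s(X_s)\Big].$$

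By (7) and the Markov property,

$$\mathbb E_K\sum_{s=t}^{\tau-1}|\mu_s(X_s)|\le H\sum_i\bar g_i\;\mathbb E_K\,\#\{s:\ t\le s<\tau,\ X_{s+i}\in A_{s+i}\}.$$

Every counted $s$ satisfies $\tau-i\le s<\tau$, so the count is at most $i$. Hence $|U_t|\le1+H/4$.

*Step 3: closing the bound.* Inequality (7) also gives $|\mu_t|\le H/4$. On $A_t$ we have $r_t=\phi_t-K_{t+1}U_{t+1}-\mu_t$, so $H\le2+H/2$. Thus $H\le4$ and $|U_t|\le2$. ∎

Set $\zeta'=q\zeta/(4\bar\Gamma^2)$.

**Lemma 5 (Bound on the Mean).** *Suppose that $|\lambda|\le1/q$, that $c|\theta(1-\lambda)|\le\zeta'$, and that $c|\theta-\theta_0|\le\zeta'$ for some $\theta_0\in[0,1]$. Then (3) gives $|\mathbb E_PV_0|\le2$. Moreover, at $(\theta,\lambda)=(1,1)$ we have $\mathbb E_PV_0=R(\rho)$.*

*Proof.* Summation by parts in (3) gives

$$G_{t+1}=V_{t+1}-(1-\lambda)\sum_{s\ge t+2}\lambda^{s-t-2}V_s .$$

The variable $V_s$ depends only on $X_s,\dots,X_T$. By the Markov property, $U_t(X)=\mathbb E_P[V_t\mid X_t=X]$ therefore satisfies (6) with the admissible kernels $K_t=P_t+\theta_0(Q_t-P_t)$ and

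$$\Delta_{t,t+1}=(\theta-\theta_0)(Q_{t+1}-P_{t+1}),$$

$$\Delta_{t,s}=-\theta(1-\lambda)\lambda^{s-t-2}(Q_{t+1}-P_{t+1})P_{t+1,s}\qquad(s\ge t+2).$$

These kernels have rows of total mass zero. Since $|Q_{t+1}-P_{t+1}|\le cP_{t+1}$, Lemma 3(ii) applied to $P$, followed by Lemma 3(i), gives

$$|(Q_{t+1}-P_{t+1})P_{t+1,s}|\le4c\bar\Gamma^2q^{2(s-t-1)}K_{t,s}\qquad(s\ge t+1).$$

The hypotheses now imply $|\Delta_{t,s}|\le\zeta q^{s-t}K_{t,s}$, and Lemma 4 applies.

When $\theta=\theta_0=\lambda=1$, we have $\Delta=0$ and $K=Q$. Then (6) is the recursion for the model loop's expected outcome, which proves the last claim. ∎

**Proof of Theorem 1.** Choose a positive integer $D$ with $c\,4^{-D}\le\zeta'/2$, and consider the path

$$\theta=z^D,\qquad\lambda=1-(1-z)^D .$$

It runs from $(0,0)$ at $z=0$ to $(1,1)$ at $z=1$. For $z\in[0,1]$, both parameters lie in $[0,1]$ and $\theta(1-\lambda)\le4^{-D}$. By uniform continuity, there is an $\omega>0$, depending only on $(\sigma,m,\Gamma)$, with two properties:

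- If the complex number $z$ is within $\omega$ of $[0,1]$, then Lemma 5 applies, so $|\mathbb E_PV_0|\le2$.
- If $|z|\le\omega$, then Lemma 2 applies with $c_0=1/6$, so $|V_0|\le3$ on every log.

Substitute

$$z(y)=-\frac\omega3\log\big(1-(1-e^{-1-3/\omega})\,y\big),\qquad y_*=\frac{1-e^{-3/\omega}}{1-e^{-1-3/\omega}}\in(0,1).$$

This defines $\theta(y)$ and $\lambda(y)$, and $z(y_*)=1$. For $|y|\le1$, the real part of $z(y)$ lies in $[-\omega/3,\,1+\omega/3]$ and its imaginary part has modulus at most $\pi\omega/6$. So $z(y)$ is within $\omega$ of $[0,1]$. For $|y|\le1/2$, we have $|z(y)|\le\omega$.

The variable $V_0$ is a polynomial in $(\theta,\lambda)$ whose degree and coefficients are bounded for each $T$. Expectation therefore commutes with taking the Taylor coefficients $Y_j$. Cauchy's estimates on the two discs give

$$|Y_j|\le3\cdot2^j\ \text{ on every log},\qquad|\mathbb E_PY_j|\le2 .$$

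Since $\sum_j(\mathbb E_PY_j)y_*^j=R(\rho)$, it follows that

$$|Y|\le3\cdot2^J,\qquad|\mathbb E_PY-R(\rho)|\le\frac{2y_*^J}{1-y_*}.$$

Let $J$ be the smallest order that makes the last bound at most $\varepsilon/2$. Then $|Y|=O(\varepsilon^{-p/2})$ with $p=2\ln2/\ln(1/y_*)$. After averaging over $\rho$, the values of $Y$ from different logs are i.i.d. with bias at most $\varepsilon/2$. Hoeffding's inequality and a union bound over the stacks give the stated sample size.

It remains to treat large $\sigma$. For $\kappa\le2$, the constants $q$ and $\zeta'$ depend only on $(m,\Gamma)$. When $c\le\min\{1/6,\ \zeta'/(1+1/q)\}$, use $\theta(y)=1$, $\lambda(y)=y$, and $y_*=1$ instead. Lemma 5 applies on $|y|\le1/q$, and Lemma 2 applies with $c_0=c$ on $|y|\le1-3c$. Hence

$$|\mathbb E_PY_j|\le2q^j,\qquad|Y_j|\le\frac{(1-3c)^{-j}}{2c}.$$

Take the smallest $J$ with $2q^J/(1-q)\le\varepsilon/2$. The same argument now gives $p=2\ln(1-3c)/\ln q=O(1/\sigma)$. ∎

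## APPENDIX C: PROOF OF THEOREM 2

Since $\sigma\ge5k$, we have $|d_t|\le c=\kappa-1\le1/(4k)$.

*Boundedness.* We show $|V_t-\frac12|\le1$ by backward induction. This is clear at stops and for $t>T$. Otherwise, let $s>t$ be the next stop and put $\Sigma=\sum_{i=t}^{s-1}|V_i-V_{i+1}|$. For $t\le i<s$, write $i'=\min(i+1+k,s)$. By (4),

$$|V_i-V_{i+1}|\le c\sum_{j=i+1}^{i'-1}|V_j-V_{j+1}|+c\,|V_{i'}-V_{i+1+k}|.$$

Sum over $i$. Each increment appears at most $k$ times on the right. The last term is nonzero for at most $k$ values of $i$. For these values $V_{i'}=\phi_s\in[0,1]$, so the term is at most $3c/2$ by the induction hypothesis. Thus $\Sigma\le\Sigma/4+3/8$, which gives $\Sigma\le1/2$. Therefore

$$|V_t-\tfrac12|\le|\phi_s-\tfrac12|+\Sigma\le1.$$

*Bias.* Condition on $\rho$ and let $U_t=\mathbb E_P[V_t\mid X_t]$. Outside the stop set,

$$U_t=Q_{t+1}U_{t+1}-(Q_{t+1}-P_{t+1})P_{t+1,t+1+k}U_{t+1+k},$$

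where the last term is zero if $t+1+k>T$. The function $P_{t+1,t+1+k}U_{t+1+k}$ has oscillation at most $2\,\mathrm{mix}(k)$. Corresponding rows of $Q_{t+1}$ and $P_{t+1}$ are within total variation $c/2$. The last term is therefore at most $c\,\mathrm{mix}(k)$ in absolute value.

Without that term, the recursion computes $R(\rho)$. Markov kernels do not increase the supremum norm, so the total error is at most $Tc\,\mathrm{mix}(k)$. The sample size follows from Hoeffding's inequality and a union bound. ∎

## APPENDIX D: PROOF OF THEOREM 3

Condition on $\rho$, and let $B_t$ be arbitrary measurable sets of states. We claim that

$$Q(\exists t:X_t\in B_t)\le\Gamma\kappa^m\,P(\exists t:X_t\in B_t).\tag{8}$$

Let $Q'$ be the process that follows $Q$ until its first visit to these sets and follows $P$ afterward. It has the same visit probability as $Q$. Define

$$r_t(X)=\mathbf 1_{B_t}(X)\,P(\text{no visit after time }t\mid X_t=X).$$

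Decomposing by the time of the last visit, the visit probability is $\sum_t\mathbb E_{Q'}r_t(X_t)$ under $Q'$ and $\sum_t\mathbb E_Pr_t(X_t)$ under $P$.

Let $t\ge m$. Given the history up to time $t-m$, the law of $X_t$ under $Q'$ is at most $\kappa^mP_{t-m,t}(X_{t-m},\cdot)$. By ratio mixing, this is at most $\Gamma\kappa^m$ times the law of $X_t$ under $P$. For $t<m$, the same comparison of marginals follows directly from (2). Comparing the two sums term by term proves (8).

Now condition on the logs as well. Let $\hat\alpha$ be the calibrated threshold, and let $B_t$ consist of the faulty states with $a_t<\hat\alpha$. By Lemma 1 and (8), the violation probability, averaged over the logs and $\rho$, is at most $\Gamma\kappa^m\Pr(\alpha_{N+1}<\hat\alpha)$, where $\alpha_{N+1}$ comes from a fresh log. Exchangeability bounds this last probability by $j/(N+1)$. ∎

## APPENDIX E: PROOF OF PROPOSITION 1

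The tracking error obeys

$$x_{t+1}-\bar x_{t+1}=\mathbf F(x_t-\bar x_t)+\mathbf{BK}\chi_t+w_t^0,\qquad\chi_t=\tilde\eta_t+v_t(x_t,\rho).$$

If $\mathbf F^\nu=0$, then $\rho$ and the last $m=\nu+h-1$ values of $\chi$ determine the last $h$ states and images. All windows below are truncated at time 0.

*(a)* Let $X_t$ consist of the last $m$ pairs $(\eta_i,\tilde\eta_i)$. These pairs are i.i.d. in logging, so $P_{t,t+m}(X,\cdot)$ does not depend on $X$.

*(b)* Let $X_t$ consist of the last $m$ values of $\chi$. Without the guard, $\eta_t=\chi_t-v_t(x_t,\rho)$, so Assumption 2 holds. The density of $P_{t,t+m}(X,\cdot)$ is a product of $m$ dither densities, each shifted by a vector of norm at most $\bar v$. Changing $X$ changes each factor by a ratio of at most $e^{2\bar v/\sigma}$.

*(c)* Let $X_t=(x_{t-h+1},\dots,x_t,\eta_{t-1})$, restricted to the values reachable under $\rho$ with guarded offsets. By stability, any two such values of $x_t$ differ by $O(1+b)$.

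Couple two copies with identical offsets for $j$ steps. This reduces their difference to $O((1+b)q_0^j)$. By controllability, the difference is canceled by shifting the next $n$ guarded offsets of one copy by deterministic vectors of that order.

In logging, $\tilde\eta$ has the dither law conditioned on the ball of radius $1+b$. Shifting this law by a vector $o$ changes it in total variation by at most

$$\frac{\|o\|}{\sigma}+\Pr\big(\|\tilde\eta\|>1+b-\|o\|\big)\le\|o\|\Big(\frac1\sigma+\frac n{1+b}\Big).$$

The inequality holds because a radially decreasing density gives the outer shell no more mass than the uniform density does. A maximal coupling thus merges the two physical states, except with probability $O\big((n+(1+b)/\sigma)q_0^j\big)$. After $h$ further common steps, the loop states agree. ∎

## APPENDIX F: PROOF OF THEOREM 4

In the unguarded scalar loop, $x_{t+1}=-\eta_t$. Let each image show $x_t$ and a binary flag. The stack never alarms. It outputs $x_t+1$ on unflagged images and $x_t+2$ on flagged ones. Thus $R$ is the probability that the model loop meets a flag. Until it does, its offsets $\eta_t=\xi_t+1$ are i.i.d.

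*(a)* Let $p_0=\Pr(\xi_t\in[1,2])$, so that $\Pr(\xi_t+1\in[1,2])=\kappa p_0$. The environment draws an intensity $\Lambda$ from a prior. It then marks each time $1,\dots,T$ independently with probability $\min\{1,\Lambda/(p_0T)\}$. Image $t$ is flagged if $t$ is marked and $-x_t\in[1,2]$. With $X_t=\eta_{t-1}$, this instance is $(1,1)$-ratio mixing. As $T\to\infty$,

$$R\to1-\mathbb Ee^{-\kappa\Lambda}.$$

In a log, the offsets are independent of $\Lambda$. Given the offsets and the number of flags, the positions of the flags are also independent of $\Lambda$. Given the offsets and $\Lambda$, the number of flags is binomial, and its law tends to Poisson$(\Lambda)$ by the law of large numbers. By dominated convergence, the total variation between single logs under two priors tends to the total variation between the corresponding Poisson mixtures.

Let $L_d$ be the Laguerre polynomial of degree $d\ge1$. We use two standard facts [18]: $|L_d(\Lambda)|\le e^{\Lambda/2}$ for $\Lambda\ge0$, and

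$$\int_0^\infty e^{-z\Lambda}e^{-\Lambda}L_d(\Lambda)\,d\Lambda=\frac{z^d}{(z+1)^{d+1}}\qquad(\operatorname{Re}z>-1).$$

They show that $\frac12e^{-\Lambda/2}\pm\frac12e^{-\Lambda}L_d(\Lambda)$ are two probability densities. Use them as the priors. The limiting values of $R$ differ by

$$\frac{\kappa^d}{(\kappa+1)^{d+1}}\ge\frac{e^{-d/\kappa}}{\kappa+1}.$$

The generating functions of the two Poisson mixtures differ by $(1-y)^d/(2-y)^{d+1}$. On $|y|=5/4$, this has modulus at most $\frac43(9/13)^d$. By Cauchy's estimate, the total variation between the mixtures is at most

$$\tfrac12\cdot\tfrac43(9/13)^d\sum_{j\ge0}(4/5)^j\le\tfrac{10}3e^{-d/3}.$$

Take $d=\lfloor\kappa\ln\frac1{3(\kappa+1)\varepsilon}\rfloor$. If $d<1$, the claimed bound is below 1 and there is nothing to prove. Otherwise the two values of $R$ differ by more than $2\varepsilon$ for large $T$. A successful estimator then requires total variation at least $1/3$ between the two laws of $N$ logs. Total variation is subadditive over independent logs, so $N\ge e^{d/3}/10$. This gives the claim, since $e^{-1/3}/10>1/14$.

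*(b)* Let $X_t$ consist of $\eta_{t-1}$ and the length of the current run of offsets that are at least 1. In logging, an offset is at least 1 with probability $1/(2\kappa)$. In the model loop, before a flag, this probability is $1/2$. Two copies with common offsets merge at the first offset below 1, so $\mathrm{mix}(k)\le2^{-k}$.

Compare two environments. The first has no flags, so $R=0$. The second flags a time $t\in\{L,2L,\dots,2^LL\}$ when the run has length at least $L$. These times fit in the episode because $2^LL\le4^L\le T$. For this environment,

$$R=1-(1-2^{-L})^{2^L}\ge1-1/e>0.6 .$$

A log of the second environment contains a flag with probability at most $2^L(2\kappa)^{-L}=\kappa^{-L}$. Otherwise it coincides with the coupled log of the first. Distinguishing the two environments with probability $2/3$ requires $N\kappa^{-L}\ge1/3$, that is, $N\ge e^{L/\sigma}/3$. ∎
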